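\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tg}{\mathsf{tg}}
\newcommand{\pars}{\mathsf{par}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dcl}[2]{\langle #1 \rhd #2\rangle}
\newcommand{\run}{\mathsf{run}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\cpy}{\mathsf{copy}}
\newcommand{\Val}{\mathsf{val}}
\newcommand{\PT}{\textup{P}}
\newcommand{\PS}{\textup{PSPACE}}
\newcommand{\ET}{\textup{EXPTIME}}

\title{The Cost of Filling a Hole in\\ Multi-level Contextual Type Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-level contextual type theory represents holes in proofs by
variables of arbitrarily high level. We determine how hard it is to
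decide whether a hole can be filled in its simply typed fragment. The
problem is \PS-complete for each fixed number of levels. It is
\ET-complete when the number of levels is unbounded, even over two
atomic types. The jump comes from abstractions that bind a variable of
higher level than the argument in which they occur: if such variables
occupy boundedly many levels, polynomial space suffices. The levels also
form a strict hierarchy. For each fixed number $k$ of levels, the
smallest normal inhabitant of a problem of size $N$ has worst-case size
$2^{\Theta(N^{2k})}$.

As an application we settle the complexity of inhabitation in the safe
$\lambda$-calculus. Blum and Ong suggested that it might not be \PS-hard.
We show that it is \PS-complete, already over two atomic types, although
it is in \PT{} at every fixed order.
\end{abstract}

\section{Introduction}

A proof under construction is a term with holes, and the first thing to
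ask about a hole is whether anything fits in it. In the multi-level
contextual type theory of Boespflug and Pientka \cite{BP11}, ordinary
variables have level $0$, meta-variables have level $1$, holes that may
mention meta-variables have level $2$, and so on. The levels restrict
what fits. An argument passed at level $n$ cannot mention the variables
of the surrounding context whose level is below $n$.

Suppose for example that we have an ordinary variable $x$ of type $a$, a
meta-variable $f$ of type $b$ in a context with one variable of type $a$,
and a constant $\mathsf{quote} : b[\cdot]^1\to c$ that takes its argument
at level $1$. A hole of type $c$ cannot be filled: the only candidate is
$\mathsf{quote}\,(f[x])$, and $x$ is out of scope where it is needed. Now
add a constant
\[
\mathsf{keep} : a[\cdot]^0\to(a[\cdot]^1\to c)[\cdot]^0\to c .
\]
Then $\mathsf{keep}\;x\;(\lambda u.\,\mathsf{quote}\,(f[u]))$ fills the
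hole. Proof search can thus forget assumptions, and it can protect an
assumption by binding it again at a higher level. We call a binder such
as $\lambda u$, whose level exceeds that of the argument it opens,
\emph{ascending}.

With a single level, inhabitation is \PS-complete \cite{Statman79}. The
usual upper bound relies on contexts only ever growing, so it does not
apply here. This paper determines what the levels cost. We work throughout
in the simply typed fragment, since with dependent types level $0$ already
encodes minimal first-order logic and inhabitation is undecidable.
Inhabitation turns out to be complete for the following classes
(Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{l|cc}
 & $k$ levels ($k\ge2$ fixed) & any number of levels\\ \hline
contextual types only, no arrows & \PT & \PS\\
ascending binders at $\le d$ levels ($d\ge0$ fixed) & \PS & \PS\\
no restriction & \PS & \ET
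\end{tabular}
\end{center}
The right column holds over two atomic types. Its last entry holds even if
every binder ascends by at most one level. The middle row covers, with
$d=0$, the discipline in which $\lambda$ binds only ordinary variables and
all meta$^n$-variables are bound by contexts. Under that discipline,
further levels of meta-variables never take the problem out of \PS.

The levels can also be separated without any complexity assumption. For
fixed $k$, the least height of a normal inhabitant of a $k$-level problem
of size $N$ is $\Theta(N^{2k})$ in the worst case, and the least size is
$2^{\Theta(N^{2k})}$ (Theorem~\ref{thm:size}).

Finally, normal terms of the safe $\lambda$-calculus \cite{BO09} are
multi-level terms in which the level of a variable is the order of its
type. Blum and Ong observed that safety makes some types uninhabited, and
suggested that safe inhabitation may not be \PS-hard. We show that it is
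in \PT{} at each fixed order and \PS-complete in general
(Theorem~\ref{thm:safe}).

\section{Language definition}

\subsection{Syntax}

We use the calculus of \cite{BP11} without type dependencies. As in that
paper, only normal terms can be written.
\[
\begin{array}{lrcl}
\text{Types} & A,B &::=& a \mid D\to B\\
\text{Declarations} & D,E,G &::=& A[\Phi]^n\\
\text{Contexts} & \Psi,\Phi &::=& \cdot\mid\Psi,x{:}D\\
\text{Atomic terms} & R &::=& x[\sigma]\mid R\,(\hat\Phi.M)\\
\text{Normal terms} & M &::=& R\mid\lambda x.M\\
\text{Substitutions} & \sigma &::=& \cdot\mid\sigma,\hat\Phi.M\mid\sigma,y
\end{array}
\]
The declaration $A[\Phi]^n$ has \emph{level} $n$, and all declarations in
$\Phi$ must have level below $n$. The type $A[\Phi]^n\to B$ is the
non-dependent case of $\Pi x^n{:}A[\Phi^n].\,B$. We write $\hat\Phi$ for
the list of variables of $\Phi$, $\Psi|_n$ for the part of $\Psi$ of level
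at least $n$, and $\Psi\oplus\Phi$ for the merge of two contexts. Passing
from $\Psi$ to $\Psi|_n$ is called \emph{chopping} at $n$. Constants are
treated as variables of the highest level in use, which are never chopped.

\subsection{Typing rules}

\begin{gather*}
\frac{\Psi(x)=A[\Phi]^n\qquad\Psi\vdash\sigma\Leftarrow\Phi}
     {\Psi\vdash x[\sigma]\Rightarrow A}
\qquad
\frac{\Psi\vdash R\Rightarrow A[\Phi]^n\to B\qquad
      \Psi|_n\oplus\Phi\vdash M\Leftarrow A}
     {\Psi\vdash R\,(\hat\Phi.M)\Rightarrow B}
\\[1ex]
\frac{\Psi\vdash R\Rightarrow a}{\Psi\vdash R\Leftarrow a}
\qquad
\frac{\Psi\oplus x{:}D\vdash M\Leftarrow B}
     {\Psi\vdash\lambda x.M\Leftarrow D\to B}
\qquad
\frac{}{\Psi\vdash\cdot\Leftarrow\cdot}
\\[1ex]
\frac{\Psi\vdash\sigma\Leftarrow\Phi\qquad
      \Psi|_n\oplus\Gamma\vdash M\Leftarrow A}
     {\Psi\vdash\sigma,\hat\Gamma.M\Leftarrow\Phi,x{:}A[\Gamma]^n}
\qquad
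\frac{\Psi\vdash\sigma\Leftarrow\Phi\qquad\Psi(y)=D}
     {\Psi\vdash\sigma,y\Leftarrow\Phi,x{:}D}
\end{gather*}

An \emph{instance} is a context $\Psi_0$ together with an atomic type
$a_0$. It is \emph{inhabited} if $\Psi_0\vdash M\Leftarrow a_0$ for some
$M$. A hole of function type is put in this form by moving its arguments
into the context.

It helps to view declarations as trees. If
$D=(E_1\to\dots\to E_r\to a)[\Phi]^n$, then $D$ has level $\ell(D)=n$ and
\emph{target} $\tg(D)=a$. Its list $\pars(D)$ of \emph{parameters}
consists of the declarations in $\Phi$ followed by $E_1,\dots,E_r$.
Conversely, we write $\dcl{\vec E}{a}^n$ for the declaration with level
$n$, target $a$ and parameters $\vec E$, where those of level below $n$
are placed in the context and the others to the left of arrows. We
abbreviate $\dcl{}{a}^n$ to $a^n$.

The members of $\Psi_0$ are \emph{hypotheses}. The parameters of a
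hypothesis are \emph{goals}, and the parameters of a goal are hypotheses.
We also count $a_0^0$ as a goal. The \emph{size} $N$ of an instance is its
number of occurrences of declarations. The instance has \emph{$k$ levels}
if all its levels are below $k$. Only the relative order of levels
matters, so the algorithms below may assume $k\le N$.

An instance is \emph{$\Pi$-free} if it contains no arrow. In that case
every parameter has lower level than the declaration it belongs to. A
parameter $E$ of a goal $G$ is \emph{ascending} if $\ell(E)>\ell(G)$, and
we then call $\ell(E)$ an \emph{ascending level} of the instance.

\subsection{Properties}

From now on we forget variable names and regard contexts as finite sets of
declarations. Put
\[
\Psi\cdot G=\Psi|_{\ell(G)}\cup\pars(G).
\]
Proof search is described by a single rule, with one premise for each
entry of the list $\pars(D)$:
\[
\frac{\Psi\cdot G\Vdash\tg(G)\quad\text{for each }G\in\pars(D)}
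     {\Psi\Vdash\tg(D)}\;\;(D\in\Psi).
\]
We abbreviate $\Psi\cdot G\Vdash\tg(G)$ to $\Psi\Vdash G$. The three
lemmas of this section adapt familiar facts about one level.

\begin{lemma}[Identity]\label{lem:id}
If $D\in\Psi$ then $\Psi\Vdash D$.
\end{lemma}
\begin{proof}
By induction on $D$. The context $\Psi\cdot D$ contains $D$ and all its
parameters. Apply the rule with $D$. The premises hold by the induction
hypothesis.
\end{proof}

\begin{lemma}[Adequacy]\label{lem:adequacy}
There is a term $M$ with $\Psi\vdash M\Leftarrow a$ iff $\Psi\Vdash a$.
\end{lemma}
\begin{proof}
A term of type $a$ consists of a head variable $x{:}D$ with $\tg(D)=a$ and
one substitution entry or argument for each parameter $G$ of $D$. Let
$G=(E_1\to\dots\to E_r\to b)[\Phi]^n$. The corresponding entry is either a
bare variable declared as $G$, or has the form
$\hat\Phi.\lambda y_1\dots\lambda y_r.R$, where $R$ has type $b$ in a
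context whose set of declarations is $\Psi\cdot G$. Both directions follow
by induction, using Lemma~\ref{lem:id} for bare variables.
\end{proof}

Once bare variables are $\eta$-expanded, an inhabitant has one variable
occurrence for each node of its derivation. We define its \emph{size} as
the number of these nodes, and its \emph{height} as the largest number of
nodes on a branch.

A \emph{chain model} is a classical Kripke model whose accessibility
relations $R_0\subseteq R_1\subseteq\cdots$ are reflexive and transitive.
Following the G\"odel--McKinsey--Tarski translation \cite{MT48}, put
\[
D^*=\Box_{\ell(D)}\Bigl(\bigwedge_{E\in\pars(D)}E^*\to\tg(D)\Bigr).
\]

\begin{lemma}[Kripke semantics]\label{lem:kripke}
$\Psi\Vdash a$ iff $\bigwedge_{D\in\Psi}D^*\to a$ holds in all chain
models.
\end{lemma}
\begin{proof}
From left to right we use induction on the derivation. Let the world $w$
satisfy $\Psi$, and let the last rule use $D$. By reflexivity it suffices
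to show $w\models G^*$ for each $G\in\pars(D)$. Let $w\,R_{\ell(G)}\,w'$,
where $w'$ satisfies the parameters of $G$. By inclusion and transitivity,
$w'$ also satisfies $\Psi|_{\ell(G)}$. So $w'\models\tg(G)$ by the
induction hypothesis.

For the converse, take all contexts as worlds. Let $\Psi\,R_n\,\Psi'$ iff
$\Psi|_n\subseteq\Psi'$, and let $\Psi\models a$ iff $\Psi\Vdash a$. This
is a chain model. We prove by induction on $D$ that
\begin{enumerate}
\item[(i)] $D\in\Psi$ implies $\Psi\models D^*$, and
\item[(ii)] $\Psi\models D^*$ implies $\Psi\Vdash D$.
\end{enumerate}
For (i), let $\Psi\,R_{\ell(D)}\,\Psi'$, where $\Psi'$ satisfies the
parameters of $D$. Then $D\in\Psi'$, and (ii) supplies the premises for
$\Psi'\Vdash\tg(D)$. For (ii), we have $\Psi\,R_{\ell(D)}\,\Psi\cdot D$,
and $\Psi\cdot D$ satisfies the parameters of $D$ by (i). So it satisfies
$\tg(D)$. Finally, (i) shows that each world $\Psi$ satisfies its own
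members, so validity of the formula gives $\Psi\Vdash a$.
\end{proof}

\section{Deciding inhabitation}

\subsection{Upper bounds}

Fix an instance of size $N$. A \emph{position} is a pair $(U,G)$, where
$G$ is a goal and $U$ is a set of hypotheses of level at least $\ell(G)$.
To each position we attach a Boolean unknown and the equation
\begin{equation}\label{eq:system}
x_{(U,G)}=\bigvee_{\substack{D\in\Psi\\ \tg(D)=\tg(G)}}\;
\bigwedge_{G'\in\pars(D)}x_{(\Psi|_{\ell(G')},\,G')},
\qquad\text{where }\Psi=U\cup\pars(G).
\end{equation}
In the least solution of this monotone system, $x_{(U,G)}$ is true iff
$U\Vdash G$. We want the value at $(\Psi_0,a_0^0)$.

\begin{lemma}[Time]\label{lem:time}
Inhabitation is decidable in time $2^{O(N)}$. For $\Pi$-free instances
with $k$ levels it is decidable in time $N^{O(k)}$.
\end{lemma}
\begin{proof}
There are at most $N2^N$ positions, and the least solution is found by
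iteration. In a $\Pi$-free instance, $\ell(G')\ge\ell(G)$ implies
$(\Psi\cdot G)\cdot G'=\Psi\cdot G'$. Hence every context reachable from
$\Psi_0$ has the form $\Psi_0\cdot G_1\cdots G_r$ with
$\ell(G_1)>\dots>\ell(G_r)$. There are at most $(N+1)^k$ such contexts,
and we need only the reachable part of the system.
\end{proof}

A depth-first search with loop checking does not give the space bound we
want, because branches without repetition can be superpolynomially long
even without ascending binders (Section~\ref{sec:size}). Instead, on
meeting a position we solve at once for all the positions to which
chopping could return.

\begin{lemma}[Space]\label{lem:space}
Inhabitation of instances with at most $d$ ascending levels is decidable
in space $(N+1)^d\cdot N^{O(1)}$.
\end{lemma}
\begin{proof}
Say that $(U',G')$ is \emph{above} $(U,G)$ if $\ell(G')\ge\ell(G)$ and
$U'=U|_{\ell(G')}$. This relation is reflexive and transitive, and at most
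$N$ positions are above a given one. Write $f_q$ for the right-hand side
of the equation for $q$. For a partial assignment $\tau$, the
\emph{$\tau$-system} is obtained from \eqref{eq:system} by replacing the
equation for each $p\in\dom\,\tau$ by $x_p=\tau(p)$. Let $\mu_\tau$ be its
least solution.

The following procedure $\Val(p,\tau)$ computes $\mu_\tau(p)$. If
$p\in\dom\,\tau$, return $\tau(p)$. Otherwise let $B$ be the set of
positions above $p$ that are not in $\dom\,\tau$. Consider the monotone
map $g$ on $\{0,1\}^B$ given by
\[
g(\beta)(q)=f_q(\mu_{\tau\cup\beta}).
\]
Compute its least fixed point $\beta^*$ by $|B|$ iterations from $0$,
obtaining the values of $\mu_{\tau\cup\beta}$ by recursive calls. Return
$\beta^*(p)$.

The procedure terminates because the domain of $\tau$ grows. Its
correctness is Beki\'c's principle \cite{Bekic}, which we check. Since
$g(\beta^*)=\beta^*$, the assignment $\mu_{\tau\cup\beta^*}$ solves the
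$\tau$-system, so $\mu_\tau|_B\le\beta^*$. Conversely, let
$\beta=\mu_\tau|_B$. Then $\mu_\tau$ solves the $(\tau\cup\beta)$-system,
so $\mu_{\tau\cup\beta}\le\mu_\tau$. Hence $g(\beta)\le\beta$, and
$\beta^*\le\beta$.

Each active call stores $N^{O(1)}$ bits, and $\tau$ can be read from the
call stack. It remains to bound the depth of the stack. Let
$q_i=(U_i,G_i)$ be the position whose equation the $i$-th active call is
evaluating. Put $n_i=\ell(G_i)$ and $\Psi_i=U_i\cup\pars(G_i)$. The
position $q_{i+1}$ is above a position that occurs in $f_{q_i}$, so
\[
U_{i+1}=\Psi_i|_{n_{i+1}}.
\]
Moreover $q_{i+1}$ is not above $q_i$, since every position above $q_i$
has been assigned a value when call $i+1$ starts. There are two cases.
\begin{enumerate}
\item[(a)] $n_{i+1}\le n_i$. Then $U_{i+1}\supseteq U_i$, and
$(U_{i+1},n_{i+1})\ne(U_i,n_i)$. So $|U_i|-n_i$ strictly increases. This
can happen at most $2N$ times in succession.
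\item[(b)] $n_{i+1}>n_i$. Then $U_{i+1}\supsetneq U_i|_{n_{i+1}}$. Any new
element is a parameter of $G_i$ of level at least $n_{i+1}$, so it is
ascending.
\end{enumerate}
Let $v(U)$ list the number of elements of $U$ at each ascending level,
highest level first. In case (a), $v$ does not decrease in the
lexicographic order. In case (b), no count at a level $\ge n_{i+1}$
decreases and one of them increases, so $v$ strictly increases. Thus case
(b) occurs fewer than $(N+1)^d$ times, and the depth is $O(N(N+1)^d)$.
\end{proof}

\subsection{Lower bounds}

Our encodings use two kinds of hypotheses. \emph{Rules} have the highest
level and are never chopped. \emph{Facts} have no parameters, and their
atoms are not the target of any rule. A goal $e^0$, where $e$ is the atom
of a fact, is then derivable exactly when that fact is in the context. We
call such a goal a \emph{test}. Note that a goal of level $0$ without
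parameters leaves the context unchanged.

We begin with Statman's encoding of quantified Boolean formulas
\cite{Statman79}, arranged so that contexts do all the binding.

\begin{lemma}[Hardness without arrows]\label{lem:qbf}
Inhabitation of $\Pi$-free instances is \PS-hard. With two levels it is
\PT-hard under logarithmic-space reductions.
\end{lemma}
\begin{proof}
Let $Q_1x_1\dots Q_mx_m.\,C_1\wedge\dots\wedge C_p$ be a closed quantified
Boolean formula with clauses $C_t$. For $1\le i\le m$ and $b\in\{0,1\}$
put $G_{i,b}=\dcl{v_{i,b}^{\,m-i}}{q_i}^{m-i+1}$. Take the following
rules, of level $m+1$:
\[
\begin{array}{ll}
\dcl{G_{i,0}}{q_{i-1}}\text{ and }\dcl{G_{i,1}}{q_{i-1}}
  &\text{if }Q_i=\exists,\\
\dcl{G_{i,0},G_{i,1}}{q_{i-1}}&\text{if }Q_i=\forall,\\
\dcl{v_{i,b}^{\,0}}{c_t}&\text{if setting $x_i=b$ satisfies }C_t,\\
\dcl{c_1^0,\dots,c_p^0}{q_m}.
\end{array}
\]
The chop made by $G_{i,b}$ keeps the facts for $x_1,\dots,x_{i-1}$. So at
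the atom $q_i$ the facts in the context describe one assignment to
$x_1,\dots,x_i$. By downward induction on $i$, the atom $q_i$ is derivable
iff the rest of the formula is true under that assignment. Take $a_0=q_0$.

For two levels, encode a Horn clause $b_1\wedge\dots\wedge b_r\to a$ as
$\dcl{b_1^0,\dots,b_r^0}{a}^1$. Horn entailment is \PT-complete
\cite{JL76}.
\end{proof}

To reach \ET{} we must overwrite a tape exponentially often. The
difficulty is that a fact can be erased only together with everything
below it. We store each new tape in an unused register and then chop
beneath that register, which frees all lower registers. With two registers
per level, the tape never has to move up by more than one level.

We use alternating machines in the following form. The tape has length
$m\ge1$ over a finite alphabet $X$. There is a finite set $S$ of control
states, and each $s\in S$ determines a head position $h(s)$. For $s\in S$
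and $x\in X$ there is a set $\delta(s,x)$ of \emph{alternatives}, each a
subset of $X\times S$. Inductively, a configuration $(s,w)$ is
\emph{accepted} if there is $C\in\delta(s,w_{h(s)})$ such that
$(s',w[h(s):=y])$ is accepted for all $(y,s')\in C$. Deciding whether a
given machine accepts a given configuration $(s_0,w_0)$ is \ET-hard
\cite{CKS81}. An acceptance tree need not repeat a configuration on any
branch. So we can fix $K\ge1$, polynomial in the size of the input, such
that branches of at most $2^K-2$ steps suffice.

A \emph{register} is a pair $\rho=(j,r)$ with $1\le j\le K$ and
$r\in\{1,2\}$. Its level is $\ell(\rho)=j$. There are two kinds of facts:
\begin{itemize}
\item \emph{cells} $c(\rho,i,x)$, of level $\ell(\rho)$, which say that
$\rho$ holds the letter $x$ at place $i$;
\item \emph{permits} $f(\rho)$, of level $\ell(\rho)-1$, which say that
$\rho$ may be written.
\end{itemize}
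Let $W(\rho,w)$ be the set of cells $c(\rho,i,w_i)$ for $1\le i\le m$. Let
$P(j,r)$ be the set of permits $f(j',r')$ such that $j'<j$, or $j'=j$ and
$r'>r$.

The set $\Sigma$ consists of the following rules, of level $K+1$. Here
$s\in S$, $x\in X$, $C\in\delta(s,x)$ and $1\le i\le m$. The triple
$u=(h,y,s')$ ranges over $\{1,\dots,m\}\times X\times S$. The registers
$\rho,\rho'$ satisfy $j:=\ell(\rho')\le\ell(\rho)+1$. The letter $x'$ is
$y$ if $i=h$, and $x$ otherwise.
\begin{align}
&\dcl{c(\rho,h(s),x)^0,\;
   \bigl(\step(\rho,(h(s),y,s'))^0\bigr)_{(y,s')\in C}}{\run(\rho,s)}
   \tag{R1}\\
&\dcl{f(\rho')^0,\;\cpy(\rho,\rho',u,1)^0}{\step(\rho,u)}\tag{R2}\\
&\dcl{c(\rho,i,x)^0,\;
   \dcl{c(\rho',i,x')^{j}}{\cpy(\rho,\rho',u,i+1)}^{j-1}}
   {\cpy(\rho,\rho',u,i)}\tag{R3}\\
&\dcl{\,\dcl{P(\rho')}{\run(\rho',s')}^{j}}{\cpy(\rho,\rho',u,m+1)}\tag{R4}
\end{align}
The only ascending parameters are the cells bound in (R3), and they ascend
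by one level.

A set $F$ of facts is \emph{$(\rho,w)$-good} if its cells for $\rho$ are
exactly $W(\rho,w)$ and, whenever $f(j,r)\in F$, it has no cell for any
register $(j,r')$ with $r'\ge r$. \emph{Writing} $w'$ to $\rho'$ produces
\[
F[\rho',w']=F|_{\ell(\rho')}\cup W(\rho',w')\cup P(\rho').
\]
We call $\rho'$ \emph{writable} from $(\rho,F)$ if $f(\rho')\in F$ and
$\ell(\rho')\le\ell(\rho)+1$.

\begin{lemma}[One step]\label{lem:step}
Let $F$ be $(\rho,w)$-good, and let $u=(h,y,s')$ and $w'=w[h:=y]$.
\begin{enumerate}
\item If $\rho'$ is writable, then $F[\rho',w']$ is $(\rho',w')$-good.
\item $\Sigma\cup F\Vdash\step(\rho,u)$ iff
$\Sigma\cup F[\rho',w']\Vdash\run(\rho',s')$ for some writable $\rho'$.
Every derivation of the former contains a derivation of the latter.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $\rho'=(j,r)$. Since $f(\rho')\in F$, the set $F$ has no cell for
$\rho'$, so the new cells for $\rho'$ are exactly $W(\rho',w')$. The
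permits in $F|_j$ belong to registers of level above $j$, and the cells at
those levels have not changed. The permits in $P(\rho')$ belong either to
registers of level below $j$, whose cells have been chopped, or to $(j,2)$
when $r=1$. In the last case $(j,2)$ has no cells, because $f(j,1)\in F$.

2. A derivation must end with (R2), and its test succeeds exactly when
$\rho'$ is writable. Then $\rho'\ne\rho$, because $\rho$ has cells in $F$.
The facts at the atom $\cpy(\rho,\rho',u,1)$ are $F$. We claim that for
$i>1$ the facts at $\cpy(\rho,\rho',u,i)$ are
\[
F|_{j-1}\cup\{c(\rho',i',w'_{i'}) : i'<i\}.
\]
Since $\ell(\rho)\ge j-1$, the cells for $\rho$ in each of these sets are
exactly $W(\rho,w)$. So for $i\le m$, exactly one instance of (R3) passes
its test, namely the one with $x=w_i$. Its other premise has the claimed
facts for $i+1$. At $i=m+1$ only (R4) applies. It chops at $j$ and adds
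$P(\rho')$, so its premise is
$\Sigma\cup F[\rho',w']\Vdash\run(\rho',s')$.
\end{proof}

\begin{lemma}[Hardness with ascending binders]\label{lem:exp}
Inhabitation is \ET-hard, even if every ascending parameter is exactly one
level above its goal.
\end{lemma}
\begin{proof}
Let $\rho_0=(K,1)$ and $F_0=W(\rho_0,w_0)\cup P(\rho_0)$. This set is
$(\rho_0,w_0)$-good. We show that $\Sigma\cup F_0\Vdash\run(\rho_0,s_0)$
iff $(s_0,w_0)$ is accepted. The instance can be built in polynomial time.

Suppose that $F$ is $(\rho,w)$-good and $\Sigma\cup F\Vdash\run(\rho,s)$.
The derivation ends with (R1) for some $C\in\delta(s,w_{h(s)})$. By
Lemma~\ref{lem:step} and induction on the derivation, all successor
configurations given by $C$ are accepted. Hence so is $(s,w)$.

For the converse we need a long enough supply of registers. Call a
sequence of registers \emph{playable} if each is writable once its
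predecessors have been written, the register last written being the
current one. This does not depend on the tapes that are written. Define
\[
z_0=\varepsilon,\qquad z_j=z_{j-1}\,(j,1)\,z_{j-1}\,(j,2),
\]
so that $z_j$ has length $2^{j+1}-2$. Suppose that the current register
has level at least $j$ and that all registers of level at most $j$ have
permits. We claim that $z_j$ is playable, that it preserves the permits of
registers of level above $j$, and that it leaves a current register of
level at least $j$.

This is trivial for $j=0$. For $j>0$, the first $z_{j-1}$ is playable by
induction. It preserves the permit of $(j,1)$ and leaves a current
register of level at least $j-1$, so $(j,1)$ is writable. Writing it
grants permits to $(j,2)$ and to all registers of level below $j$. Hence
the second $z_{j-1}$ is playable, and after it $(j,2)$ is writable. No
chop is at a level above $j$, so the permits of higher registers survive.
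This proves the claim.

In particular $z_{K-1}$, of length $2^K-2$, is playable from
$(\rho_0,F_0)$. Given an acceptance tree whose branches have at most
$2^K-2$ steps, use the $t$-th register of $z_{K-1}$ for the $t$-th step of
every branch. Rule (R1) and Lemma~\ref{lem:step} turn the tree into a
derivation.
\end{proof}

\subsection{Two atomic types}

With one level and a fixed finite set of atoms there are only finitely
many types up to logical equivalence \cite{Diego66}, so inhabitation takes
polynomial time. With unboundedly many levels this fails, because levels
can stand in for atoms.

\begin{lemma}[Elimination of atoms]\label{lem:atoms}
Inhabitation reduces in polynomial time to inhabitation over two atoms.
The reduction preserves $\Pi$-freeness, the number of ascending levels,
and the amounts by which parameters ascend.
\end{lemma}
\begin{proof}
Let the atoms be $a_0,\dots,a_{m-1}$, and let $o$ and $b$ be the two new
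atoms. Define \emph{keys} $Y_i=\dcl{o^i}{b}^{m+i}$ and translate
declarations by
\[
\overline{\dcl{E_1,\dots,E_r}{a_i}^n}
=\dcl{\overline{E_1},\dots,\overline{E_r},Y_i}{o}^{n+2m}.
\]
The stated properties are clearly preserved. We show that
$\Psi\Vdash a_i$ iff $\overline\Psi\cup\{Y_i\}\Vdash o$. Keys have level
below $2m$, so for a goal $G$ with target $a_j$ we have
\begin{equation}\label{eq:key}
(\overline\Psi\cup\{Y_i\})\cdot\overline G
=\overline{\Psi\cdot G}\cup\{Y_j\}.
\end{equation}
The direction from left to right follows by induction on the derivation,
using \eqref{eq:key} and, for the additional premise $Y_i$,
Lemma~\ref{lem:id}.

For the converse we use induction on the size of a derivation of
$\overline\Psi\cup\{Y_i\}\Vdash o$. Its last rule uses some $\overline D$,
say with $\tg(D)=a_j$. The premise for $Y_j$ is
\[
(\overline\Psi\cup\{Y_i\})|_{m+j}\cup\{o^j\}\Vdash b .
\]
Only $Y_i$ has target $b$, so it must have survived the chop. Thus
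$j\le i$, and the next sequent is
$(\overline\Psi\cup\{Y_i,o^j\})|_i\Vdash o$. If $j<i$, this is the sequent
we started from, with a smaller derivation, and the induction hypothesis
applies. If $j=i$, then \eqref{eq:key} and the induction hypothesis give
$\Psi\Vdash G$ for all $G\in\pars(D)$. Hence $\Psi\Vdash a_i$.
\end{proof}

Two atoms are needed. Over a single atom $o$, an induction shows that each
$D^*$ is either valid or equivalent to $\Box_{\ell(D)}o$, and it is valid
iff some parameter of $D$ is of the second kind. An instance is inhabited
iff $\Psi_0$ has a member of the second kind, which is easy to check.

\begin{theorem}[Complexity of inhabitation]\label{thm:main}
In simply typed multi-level contextual type theory, inhabitation is
\begin{enumerate}
\item \ET-complete in general, even if every ascending parameter is
exactly one level above its goal;
\item \PS-complete for instances with at most $d$ ascending levels, for
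each fixed $d\ge0$;
\item \PS-complete for $\Pi$-free instances;
\item \PS-complete for instances with $k$ levels, for each fixed $k\ge1$,
with or without a bound on the number of ascending levels;
\item \PT-complete for $\Pi$-free instances with $k$ levels, for each
fixed $k\ge2$.
\end{enumerate}
Statements 1--3 remain true over two atomic types.
\end{theorem}
\begin{proof}
The upper bounds are Lemmas~\ref{lem:time} and~\ref{lem:space}, since a
$k$-level instance has $d\le k$ and a $\Pi$-free instance has $d=0$.
Hardness in 4 is Statman's theorem \cite{Statman79}, which uses only level
$0$. The other lower bounds are Lemmas~\ref{lem:qbf}, \ref{lem:exp}
and~\ref{lem:atoms}.
\end{proof}

By Lemma~\ref{lem:kripke}, the lower bound is also a statement about
classical modal logic.

\begin{corollary}[Nested preorders]\label{cor:modal}
Validity in chain models, with an unbounded number of modalities, is
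\ET-hard, even for formulas with two propositional variables.
\end{corollary}

\subsection{The safe $\lambda$-calculus}

Consider ordinary simple types over any set of atoms, with $\ord(a)=0$ and
$\ord(T\to T')=\max(\ord(T)+1,\ord(T'))$. Call an $\eta$-long
$\beta$-normal term \emph{well scoped} if, in each subterm that occurs as
an argument, every free variable has order at least the order of that
subterm.

We use the following facts from \cite{BO09}. The $\beta$-normal form of a
safe term is safe (Lemmas 1.18 and 1.19 there). A term is safe iff its
$\eta$-long form is long-safe (Lemma 1.26). For closed $\eta$-long
$\beta$-normal terms, the rules of long-safety (Definition 1.21) say
exactly that the term is well scoped. These facts depend only on orders,
so the number of atoms is irrelevant to them. Consequently a type has a
closed safe inhabitant without constants iff it has a closed well-scoped
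one.

To a type $T=T_1\to\dots\to T_r\to a$ we associate the declaration
\[
T^\circ=\dcl{T_1^\circ,\dots,T_r^\circ}{a}^{\ord(T)},
\]
which contains no arrow. Being well scoped means that each argument is
typed in the context chopped at its order. As in
Lemma~\ref{lem:adequacy}, it follows that
\begin{equation}\label{eq:safe}
T\text{ has a closed safe inhabitant}\quad\text{iff}\quad
\{T_1^\circ,\dots,T_r^\circ\}\Vdash a .
\end{equation}
Recall that $T$ is \emph{homogeneous} if all the $T_i$ are and
$\ord(T_1)\ge\dots\ge\ord(T_r)$.

\begin{theorem}[Safe inhabitation]\label{thm:safe}
Deciding whether a simple type has a closed safe inhabitant is
\PS-complete, even for homogeneous types over two atoms. For types of
order at most $r$ over arbitrarily many atoms, with $r\ge2$ fixed, it is
\PT-complete.
\end{theorem}
\begin{proof}
The instance in \eqref{eq:safe} is $\Pi$-free and has $\ord(T)$ levels, so
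the upper bounds follow from Theorem~\ref{thm:main}. Horn entailment gives
\PT-hardness at order $2$, where every $\eta$-long $\beta$-normal
inhabitant is well scoped.

For \PS-hardness, take a $\Pi$-free instance $(\Psi_0,a_0)$ over two
atoms, one of which is $o$. We pad its declarations until order and level
agree up to a shift. Let $V_1=o\to o$ and $V_{n+1}=V_n\to o\to o$. Then
$V_n$ is homogeneous of order $n$. The formula $(V_n^\circ)^*$ is valid,
because $V_n^\circ$ has target $o$ and has $o^0$ among its parameters. For
$D=\dcl{E_1,\dots,E_r}{a}^n$, with the parameters listed by decreasing
level, put
\[
\widetilde D=V_{n+1}\to\widetilde{E_1}\to\dots\to\widetilde{E_r}\to a .
\]
Since $\ell(E_i)<n$, induction shows that $\widetilde D$ is homogeneous of
order $n+2$. So $\widetilde D^\circ$ is $D$ with all levels raised by $2$
and with valid parameters inserted. By Lemma~\ref{lem:kripke} the inserted
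parameters do not affect derivability, and neither does a uniform shift of
levels. List $\Psi_0$ as $D_1,\dots,D_p$ by decreasing level. By
\eqref{eq:safe}, the homogeneous type
$\widetilde{D_1}\to\dots\to\widetilde{D_p}\to a_0$ has a closed safe
inhabitant iff $\Psi_0\Vdash a_0$. Its size is $O(N^2)$.
\end{proof}

Without safety, inhabitation is \PS-hard already at order $3$, as one sees
by erasing the levels in Lemma~\ref{lem:qbf}. Unless $\PT=\PS$, safety
therefore makes inhabitation easier at each fixed order $r\ge3$, although
it does not do so in general.

\section{Smallest inhabitants}\label{sec:size}

Let $H_k(N)$ be the least number such that every inhabited $k$-level
instance of size at most $N$ has an inhabitant of height at most $H_k(N)$.
Define $S_k(N)$ in the same way for size. Each level contributes two
factors of $N$ to the height. One counts the ways in which the hypotheses
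at that level can grow, and the other counts the goals that chop down to
it.

\begin{lemma}[Small derivations]\label{lem:small}
$H_k(N)\le(N+1)^{2k}$ and $S_k(N)\le2^{(N+1)^{2k}}$.
\end{lemma}
\begin{proof}
In a derivation of least size, no branch repeats a sequent. Each step
along a branch goes from a context $\Psi$ to $\Psi\cdot G$ for some goal
$G$. Call a segment of a branch \emph{$j$-stable} if $\Psi|_j$ is constant
on it and all its steps use goals of level at most $j$. The whole branch
is $k$-stable.

Consider a $(j+1)$-stable segment. A step with a goal $G$ of level $j+1$
leads to the sequent $\Psi|_{j+1}\cup\pars(G)\Vdash\tg(G)$, which is
determined by $G$. So there are at most $N$ such steps, and there are none
if $j+1=k$. Cut the segment at these steps. Within each piece $\Psi|_j$
can only grow, so it changes at most $N$ times. Cutting at those steps too
leaves $j$-stable segments. Hence the whole branch splits into at most
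$(N+1)^{2k-1}$ segments that are $0$-stable.

On a $0$-stable segment the context is constant. The atoms to be derived
are therefore distinct, and so are the hypotheses used to derive them.
Thus the segment has at most $N$ nodes, and these have at most $N$
premises in total. This gives the height bound. It also shows that the
numbers of premises along any branch sum to at most $L=(N+1)^{2k}$. A tree
with this property has at most $2^L$ nodes, by induction, because
$1+r\,2^{L-r}\le2^L$ for $1\le r\le L$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
For $k\ge1$ and $m\ge2$ there is an inhabited $k$-level instance of size
$O(k^2m)$, without ascending parameters, all of whose inhabitants have
height at least $m^{2k}$ and size at least $2^{m^{2k}-1}$.
\end{lemma}
\begin{proof}
We build a counter with $2k$ digits in base $m$. Digit $0$ is stored in
the atom $q_v$ to be derived. For $1\le p<2k$, digit $p$ is the largest
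$v<m$ such that the fact $E_{p,v}=e_{p,v}^{\lfloor(p-1)/2\rfloor}$ is in
the context. Let $Z_p$ be the list of tests $e_{p',m-1}^0$ for
$1\le p'<p$, and put
\[
G_{p,v}=\dcl{E_{p,v+1},E_{p-1,0},\dots,E_{1,0}}{q_0}^{\lfloor p/2\rfloor}.
\]
The rules have level $k-1$. For $0\le v<m-1$ and $1\le p<2k$ they are
\[
\dcl{q_{v+1}^0,\,q_{v+1}^0}{q_v},\qquad
\dcl{Z_p,\,e_{p,v}^0,\,G_{p,v},\,G_{p,v}}{q_{m-1}},\qquad
\dcl{Z_{2k}}{q_{m-1}}.
\]
The initial context consists of the rules and the facts $E_{p,0}$, and the
initial atom is $q_0$. So the counter starts at $0$.

The first rule increments digit $0$. The second applies only when all
digits below $p$ equal $m-1$ and digit $p$ is at least $v$. Its chop
erases the facts of exactly the digits $p'$ with
$1\le p'\le2\lfloor p/2\rfloor$. These include all stored digits below $p$
and none above $p$. So the rule increments the counter if digit $p$ equals
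$v$, and decreases the counter otherwise. The third rule applies exactly
when the counter has reached $m^{2k}-1$.

Below that value some rule increments the counter, so the instance is
inhabited. Also, below that value every applicable rule has two premises
in which the counter has grown by at most one. Every derivation therefore
contains a complete binary tree with $m^{2k}$ nodes on each branch.
\end{proof}

\begin{theorem}[Strictness of the hierarchy]\label{thm:size}
For each fixed $k\ge1$,
\[
H_k(N)=\Theta(N^{2k})\qquad\text{and}\qquad S_k(N)=2^{\Theta(N^{2k})}.
\]
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:small} with Lemma~\ref{lem:count}, taking $m$
proportional to $N$.
\end{proof}

This limits any attempt to compile levels away within the simply typed
fragment. Suppose that a translation sends inhabited instances of size at
most $N$ to inhabited $k$-level instances of size at most $f(N)$. Suppose
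also that inhabitants can be translated back with polynomial overhead in
their size and in $N$. If the translation handles all instances with
$k'>k$ levels, then $N^{2k'}=O(f(N)^{2k}+\log N)$, so
$f(N)=\Omega(N^{k'/k})$. If it handles all instances, $f$ is not bounded
by any polynomial.

\section{Related Work}

\paragraph{Multi-level contextual calculi}
The calculus studied here is due to Boespflug and Pientka \cite{BP11}, who
generalize the two-level theory of Nanevski, Pfenning and Pientka
\cite{NPP08} and prove that type checking is decidable. The same level
discipline underlies the metaprogramming language M\oe bius \cite{JGMP22}
and a recent calculus with session types \cite{AIMV26}. We know of no
earlier complexity result for inhabitation in multi-level contextual
calculi.

\paragraph{Inhabitation}
The one-level problem was settled by Statman \cite{Statman79}. Our search
rule extends the Wajsberg--Ben-Yelles procedure, and for $k=1$ a quadratic
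height bound is classical \cite{Hindley97}. The view of goals as machine
states and of hypotheses as write-once memory is taken from Urzyczyn
\cite{Urzyczyn97} and from Schubert, Dekkers and Barendregt \cite{SDB15}.
In our setting that memory can be erased, though only from the bottom up.
The schedule $z_j$ that exploits this resembles Bennett's recursive
checkpointing \cite{Bennett89}. The tables in Lemma~\ref{lem:space} play
the role of return summaries in pushdown games \cite{Walukiewicz01}.

\paragraph{Safety}
Blum and Ong \cite{BO09} show that over one atom every inhabited type has
a safe inhabitant, and that this fails over two atoms. Their suggestion
that safe inhabitation may not be \PS-hard rests on such failures. To our
knowledge the question had remained open, and Theorem~\ref{thm:safe} shows
that two atoms already give the full complexity. Their other complexity
question, on convertibility of safe terms, was settled by Nguy\~{\^e}n
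\cite{Nguyen24}.

\paragraph{Ordered modalities}
The logic S4 is \PS-complete \cite{Ladner77}. The \ET-hardness results of
Spaan \cite{Spaan93} and Demri \cite{Demri00} for bimodal logics with an
inclusion axiom place a non-transitive modality beneath a transitive one.
Achilleos \cite{Achilleos14} gives further lower bounds for interacting
modalities. In Corollary~\ref{cor:modal} all relations are preorders, and
the reduction draws its strength from the length of the chain. This
contrasts with Japaridze's logic GLP, which also has an infinite chain of
modalities but is in \PS{} by a theorem of Shapirovsky
\cite{Shapirovsky08}.

\section{Conclusion}

In the simply typed fragment, each additional level multiplies the
worst-case height of the shortest proof by a factor quadratic in the size
of the problem. Inhabitation nevertheless stays in \PS{} as long as
ascending binders occur at boundedly many levels. Allowing ascents of one
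level throughout the hierarchy makes it \ET-complete. For the design of a
multi-level system, the choice that matters is thus where $\lambda$ may
bind meta-variables. We have not determined whether the dependence on $d$
in Lemma~\ref{lem:space} is optimal, nor how levels affect the decidable
fragments of the dependently typed theory.

\end{document}
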